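# Exact Rate Exponents for Convex Stochastic Approximation with Step Sizes Driven by Noisy Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a stochastic approximation (SA) algorithm can gain by choosing its step sizes from noisy function values observed at its iterates. The objective is convex, attains its minimum and has a continuous gradient of at most linear growth. The gradient noise is sub-Gaussian and the function noise is i.i.d. All rates are almost sure rates for $f(x_k)-f^*$, up to factors $k^{o(1)}$. Suppose that a step size rule must keep the rate $1/k$ on all problems with quadratic growth. If it is predetermined or uses only gradient norms, it can guarantee no polynomial rate on general convex problems. If it also uses one function value per iteration, the best rate it can guarantee is exactly $k^{-1/4}$. If it uses the gradient vectors, the best rate is $k^{-1/2}$. With $k^b$ function values, $0<b<2$, the best rate is $k^{-b/4}$. The exact exponents are also found for every order of growth above two and for relaxed requirements on the quadratic case. The lower bounds cover all measurable randomized rules. They are attained by an algorithm that needs neither the order of growth, nor the noise levels, nor the distribution of the function noise.

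*Mathematics subject classification:* 90C15, 62L20, 90C25.

*Key words:* Stochastic approximation, Adaptive step size, Noisy function, Almost sure rate, Lower bound.

## 1. Introduction

This paper asks how much noisy values of the objective can reveal about the right step size. We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ and its gradient $g$ are observed only through $F(x)=f(x)+\xi$ and $G(x)=g(x)+\varepsilon$, with random errors $\xi$ and $\varepsilon$. The SA algorithm of Robbins and Monro, [22], is

$$x_{k+1}=x_k-a_kG_k,\qquad G_k=g(x_k)+\varepsilon_k,\qquad a_k\ge 0. \tag{1.2}$$

The right steps depend on the shape of $f$. Steps of order $1/k$ give the rate $1/k$ at a quadratic minimum, but they are far too short at a flat one. Steps of order $k^{-1/2}$ suit every convex function, but they give up the rate $1/k$.

Adaptive rules try to remove this conflict. Kesten, [11], and Xu and Dai, [28], monitor the directions of successive noisy gradients. AdaGrad-Norm, [27], monitors their lengths. A third approach monitors noisy function values, as in the practice of reducing the step when the loss stops falling. Kresoja et al., [14], compare the newest value with an interval around the mean of recent values. Lužanin, Stojkovska and Kresoja, [18], compare it with their minimum and maximum, so that the noise level need not be known. They prove almost sure (a.s.) convergence, report numerical gains, and suggest looking for better switching criteria. Their work leads to our question: how good can any rule based on noisy function values be?

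Several related questions have been answered. For convex functions with growth of order $\kappa$, the minimax rate is $k^{-\kappa/(2\kappa-2)}$, [21]. Multistage methods adapt to unknown growth up to logarithms, [10], as does a bisection method on the line, [29]. Restart schemes for weakly convex functions are studied in [4]. These results concern a selected output, as does averaging, [20]. The iterates of (1.2) under predetermined steps are analysed in [6, 13, 15, 16, 24]. Ou et al., [8], find their optimal a.s. exponents when the noise has only two moments. The cost of unknown distance and noise parameters is studied in [1, 3, 12]. Closest in spirit are two negative results for particular rules. Pesme et al., [19], show that Pflug's stationarity test is overwhelmed by noise, and Vaswani et al., [26], show that a stochastic line search can converge only to a neighbourhood of the solution. To our knowledge, the attainable rates were not known for the class of all rules based on function values.

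In this paper we find their exact exponents, for convex problems with sub-Gaussian gradient noise and i.i.d. function noise (assumptions A1–A3 below). Among rules that keep the a.s. rate $k^{-1+o(1)}$ under quadratic growth, the best exponents are as follows.

| The step size may depend on | growth of order $\kappa>2$ | all convex problems |
|---|---|---|
| nothing, or gradient norms | $0$ | $0$ |
| norms and one function value per iteration | $\frac{\kappa}{4(\kappa-1)}$ | $\frac14$ |
| norms and $k^b$ function values, $0<b<2$ | $\frac{b\kappa}{4(\kappa-1)}$ | $\frac b4$ |
| gradient vectors | $\frac{\kappa}{2(\kappa-1)}$ | $\frac12$ |

Thus function values give a polynomial gain over every predetermined schedule that meets the same requirement. One value per iteration gives exactly half of the optimal exponent, and the whole exponent takes quadratically many values. Theorem 4.2 gives the trade-off when the required rate $1/k$ is relaxed to $k^{-\alpha}$. The results concern the whole sequence of iterates, and $f$ is evaluated only at the current iterate.

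The obstruction is that a successful rule receives almost no feedback. If $f(x_k)-f^*$ is of order $1/k$, these gaps are square summable, and one noisy value per iteration carries only a finite total amount of information about them. We show that a nearly flat piece can then be inserted at the minimizer without the rule noticing it in time.

Section 2 defines the problems and the classes of rules. Section 3 presents the algorithm and its rates. Section 4 proves the lower bounds and the main theorem. Section 5 concludes.

## 2. Preliminaries

### 2.1. Problems and Rates

A problem consists of $f$, an initial point $x_0$ and a mechanism that generates the noise. Let $\mathcal F_k$ be generated by the random seed of the rule and all observations made before $G_k$ is drawn. We use the following assumptions.

**A1** The function $f$ is convex and continuously differentiable, it attains its minimum $f^*$ on a set $X^*\neq\emptyset$, and $\|g(x)\|\le c(1+\|x\|)$ for some $c$.

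**A2** For some $\sigma>0$ and all $k$, $E(\varepsilon_k|\mathcal F_k)=0$ and $E(\exp(\|\varepsilon_k\|^2/\sigma^2)|\mathcal F_k)\le2$ a.s.

**A3** The errors $\xi_1,\xi_2,\dots$ of successive function evaluations are i.i.d.

**A4** On every bounded set, $f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^\kappa$ for some $\mu>0$.

Assumption A3 requires neither moments nor a density. For $2\le\kappa<\infty$, let $\mathcal P_\kappa$ be the class of problems satisfying A1–A4. Let $\mathcal P_\infty$ be the class satisfying A1–A3. These classes increase with $\kappa$.

We write $u_k\prec v_k$ if $u_k=O(k^\delta v_k)$ for every $\delta>0$. A rule *has exponent $e$* on a problem if $f(x_k)-f^*\prec k^{-e}$ a.s. It has exponent $e$ on a class if this holds for each problem in the class. The implied constants may depend on the problem and on the sample path.

### 2.2. Classes of Step Size Rules

Every rule may use $n$, $x_0$, $k$ and a random seed $U$. Its decisions are arbitrary measurable functions of the information allowed to it.

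- A *predetermined* rule uses nothing else.
- A *norm-driven* rule may also use $\|G_0\|,\dots,\|G_k\|$ to choose $a_k$. Examples are AdaGrad-Norm and normalized or clipped steps.
- A *value-driven rule with budget $b$* may use these norms and all function values observed so far. It decides when to evaluate $F$ at the current iterate, and makes at most $(k+1)^b$ evaluations during iterations $0,\dots,k$. The gradient versions of the rules in [14, 18] have $b=1$.
- A *gradient-driven* rule may use the vectors $G_0,\dots,G_k$, but no function values. Kesten's rule is an example.

For $1/2<\alpha\le1$ and $b>0$, put $\gamma=1-1/\kappa\in[1/2,1]$ and

$$e_{\rm pre}=\frac{1-\alpha}{2\gamma-1},\qquad e_{\rm val}=\max\Big\{e_{\rm pre},\ \frac{1-\alpha+b/2}{2\gamma}\Big\},\qquad e_{\rm grad}=\frac1{2\gamma}, \tag{2.1}$$

with $e_{\rm pre}=\infty$ when $\kappa=2$.

**Remark 2.1.** The rules in [14, 18] choose among the steps $a\theta^{s_k}$, $0$ and $a/(t_k+1+A)^\alpha$. Here $\theta<1$, and $s_k,t_k$ count the steps of the first and third kinds. Hence $\sum_{i<k}a_i\prec k^{1-\alpha}$ for every switching criterion. Take $f(x)=|x|^\kappa/\kappa$ near zero with $2<\kappa<\infty$, exact gradients and a small $x_0>0$. Then $x_{k+1}^{2-\kappa}\le x_k^{2-\kappa}+Ca_k$, so the exponent is at most $e_{\rm pre}$. To reach $e_{\rm val}$ when it is larger, the step lengths themselves must be changed.

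## 3. New Stochastic Approximation Algorithm

### 3.1. The Step Size Rule and the Algorithm

The rule makes the next step size proportional to the progress just observed.

For $j\ge1$, epoch $j$ consists of the iterations $N\le k<2N$, where $N=2^j$. Put

$$T=\Big\lfloor\frac N{3j^3}\Big\rfloor,\qquad a^-=\frac{jN^{1-\alpha}}T,\qquad a^+=\frac1{j\sqrt N}.$$

The epoch contains $j^3$ *blocks*. A block consists of $T$ zero steps at a point $y$, then $T$ steps of a common size $a$ ending at a point $y'$, and then $T$ zero steps at $y'$. All other steps are zero, including $a_0$ and the steps of the finitely many epochs with $T=0$.

Each block produces a signal $S$, in one of three ways.

- **Version P** (predetermined): $S=0$.
- **Version V** (value-driven): make $\lfloor(k+1)^b\rfloor-\lfloor k^b\rfloor$ evaluations at iteration $k$. Pair the values $F_i$ from the pause at $y$ with the values $F_i'$ from the pause at $y'$ in chronological order, and discard any surplus. Set
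$$S=\operatorname{median}_i\,(F_i-F_i')-j^3N^{-b/2},$$
or $S=0$ if there is no pair.
- **Version G** (gradient-driven): $S=\|y'-y\|^2/(aT)$.

The use of order statistics in place of a noise estimate follows [18]. Displacement is used to guide the step size in [9, 19].

**Algorithm 3.1. Progress-Proportional Stochastic Approximation**

**Step 0.** Choose $x_0$, $\alpha\in(1/2,1]$, a version and, for version V, $b>0$. Go to the first epoch.

**Step 1.** At the start of the epoch set $S=0$.

**Step 2.** Set $a=\min\{a^+,\max\{a^-,S/j^8\}\}$.

**Step 3.** Run one block of (1.2) with this $a$ and compute its signal $S$.

**Step 4.** If blocks remain in the epoch, go to Step 2. Otherwise pass to the next epoch and go to Step 1.

The step $a_k$ is $\mathcal F_k$-measurable. For large $j$ we have $1/N\le a^-\le a^+$. On every path $\sum a_k=\infty$ and $\sum a_k^2\le\sum j^{-2}$, so the Robbins–Monro conditions hold.

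### 3.2. Convergence Analysis

In this subsection $c$ and $C$ denote positive constants. They may depend on the problem and the path, but not on the epoch or the block.

**Lemma 3.1.** *Assume A3. In version V, a.s. every block of every sufficiently late epoch satisfies*

$$f(y)-f(y')-2j^3N^{-b/2}\le S\le f(y)-f(y').$$

*Proof.* The median equals $f(y)-f(y')$ plus the median of $M\ge cN^b/j^3$ independent copies of the symmetric variable $\xi_1-\xi_2$.

Fix an interval that contains $\xi_1$ with probability at least $1/2$. For $\delta\le1$, cover it by at most $C/\delta$ disjoint intervals $I_l$ of length $\delta$. By the Cauchy–Schwarz inequality,

$$P(|\xi_1-\xi_2|\le\delta)\ge\sum_lP(\xi_1\in I_l)^2\ge c\delta.$$

By symmetry and Hoeffding's inequality, the median of the errors exceeds $\delta$ in absolute value with probability at most $2\exp(-cM\delta^2)$. For $\delta=j^3N^{-b/2}$ this is at most $2\exp(-cj^3)$, which is summable over all blocks. □

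Denote the moving part of a block by $y=y_0,y_1,\dots,y_T=y'$, and put

$$\Delta=f(y)-f^*,\quad\Delta'=f(y')-f^*,\quad D=\operatorname{dist}(y,X^*),\quad R=\|y'-y\|.$$

The next lemma is a pathwise variant of the last-iterate estimates in [6, 24].

**Lemma 3.2.** *Assume A1 and A2. Then a.s. the iterates are bounded, and every block of every sufficiently late epoch satisfies*

(i) $f(y_t)-f^*\le\Delta+Cj^2a$ *for* $0\le t\le T$;

(ii) $\Delta'\le D^2/(aT)+Cj^2a$;

(iii) $\Delta-\Delta'\ge aT\Delta^2/(10D^2)-Cj^2a$, *if $\Delta>0$ and $aT\le8D^2/\Delta$*;

(iv) $R^2/(aT)\le4\Delta+Cja$;

(v) $\Delta'\le DR/(aT)+CD\sqrt{j/T}+Cj^2a$.

*Proof.* For a fixed $z\in X^*$,

$$E(\|x_{k+1}-z\|^2|\mathcal F_k)\le(1+Ca_k^2)\|x_k-z\|^2+Ca_k^2$$

with a deterministic $C$. The Robbins–Siegmund theorem, [23], gives boundedness. By A2 and the Borel–Cantelli lemma, $\|G_k\|\le C\sqrt j$ throughout epoch $j$.

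Let $x^*$ be the projection of $y$ on $X^*$. Put $\lambda=\min\{1,aT\Delta/(8D^2)\}$, with $\lambda=1$ if $D=0$. For $0\le s<t\le T$ we use the reference points

$$z\in\{y_s,\ x^*,\ y+\lambda(x^*-y)\},$$

which are determined before the step from $y_s$. Within the block, we index the noise like the $y_i$.

Let $\varrho\in[1/N,N]$ be a power of two. By the sub-Gaussian Azuma inequality,

$$\Big|\sum_{s\le i<t}\varepsilon_i^T(y_i-z)\,\mathbf 1\{\|y_i-z\|\le\varrho\}\Big|\le C\varrho\sqrt{j(t-s)}$$

except with probability $N^{-3}$. An epoch contains $O(jN^2)$ such sums, so a.s. all these bounds hold for large $j$.

Write $h=a\sqrt{j(t-s)}$ and $\bar R=\max_{s\le i\le t}\|y_i-z\|$. Choose $\varrho$ between $\max\{\bar R,a\}$ and twice that number. Expanding squares in (1.2) and using convexity, we get

$$\|y_t-z\|^2+2a\sum_{s\le i<t}(f(y_i)-f(z))\le\|y_s-z\|^2+Ch\bar R+Ch^2. \tag{3.1}$$

Suppose that $f(y_i)\ge f(z)-w$ for $s\le i<t$, where $w\ge0$. Apply (3.1) to every intermediate end point and use $Ch\bar R\le\bar R^2/2+C'h^2$. This gives

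$$\bar R^2\le2\|y_s-z\|^2+4a(t-s)w+Ch^2. \tag{3.2}$$

If $w=0$, substitution in (3.1) yields

$$\frac1{t-s}\sum_{s\le i<t}(f(y_i)-f(z))\le\frac{\|y_s-z\|^2}{a(t-s)}+Cja. \tag{3.3}$$

Next, fix $t\ge1$ and let $\phi(l)=\min\{f(y_i):t-l\le i<t\}$ be attained at $i=s$. Then (3.3) applies with $z=y_s$. If $s\ge t-\lceil l/2\rceil$, then $\phi(\lceil l/2\rceil)=\phi(l)$. Otherwise the last $\lceil l/2\rceil$ terms make up at least half of the nonnegative terms in (3.3). In both cases $\phi(\lceil l/2\rceil)\le\phi(l)+Cja$. At most $j$ halvings lead from $l=t$ to $l=1$, and $f(y_t)\le f(y_{t-1})+C\sqrt j\,a$. Hence

$$f(y_t)\le\min_{i<t}f(y_i)+Cj^2a, \tag{3.4}$$

which proves (i).

Now take $s=0$ and $t=T$. Either $f(y_i)<f(z)$ for some $i<T$, or (3.3) applies. In both cases (3.4) gives

$$f(y')\le f(z)+\|y-z\|^2/(aT)+Cj^2a.$$

The choice $z=x^*$ gives (ii). The choice $z=y+\lambda(x^*-y)$ gives (iii), because $f(z)\le f(y)-\lambda\Delta$ and $\lambda\Delta-\lambda^2D^2/(aT)=7aT\Delta^2/(64D^2)$. Part (iv) is (3.2) with $z=y$ and $w=\Delta$.

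For (v), use (3.1) with $z=x^*$. We have $D^2-\|y'-x^*\|^2\le2DR$, and (3.2) gives $\bar R\le2D+Ch$. Divide by $2aT$ and apply (3.4). □

We now show that, while the gap exceeds its target, the step size keeps doubling until the gap is halved.

**Theorem 3.1.** *Let $e_\bullet$ denote $e_{\rm pre}$, $e_{\rm val}$ or $e_{\rm grad}$ for version P, V or G, respectively. For every $\kappa\in[2,\infty]$ and every problem in $\mathcal P_\kappa$, Algorithm 3.1 satisfies*

$$f(x_k)-f^*=O(k^{-e}\log^{12}k)\quad\text{a.s.},\qquad e=\min\{\alpha,e_{\rm grad},e_\bullet\}.$$

*Proof.* If $e=0$, boundedness suffices. Otherwise put $\tau=j^{12}N^{-e}$, and take $j$ so large that $\tau\le1$. Since $T\asymp N/j^3$, $e\le\alpha$ and $2\gamma e\le1$,

$$j^6a^-=o(\tau),\qquad T\tau^{2\gamma}\ge cj^9,\qquad a^+T\tau^{2\gamma-1}\ge a^+T\tau^\gamma\ge cj^2. \tag{3.5}$$

Moreover,

$$\begin{aligned}a^-T\tau^{2\gamma-1}&\ge j&&\text{if }e\le e_{\rm pre},\\ a^-T\tau^{2\gamma}&\ge j^{13}N^{-b/2}&&\text{in version V if }e>e_{\rm pre}.\end{aligned} \tag{3.6}$$

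By A4, or by boundedness when $\kappa=\infty$, we have $D\le C\Delta^{1-\gamma}$. By Lemmas 3.1 and 3.2(iv), $S\le4\Delta+Cja$ in all versions.

Let $\Delta_i$ and $a^{(i)}$ be the initial gap and the step size of block $i$. For $i=j^3+1$, let them be the final gap of the epoch and the value that Step 2 would give. Define

$$E_i=\max\{\Delta_i,\ j^6a^{(i)},\ \tau\}.$$

The bound on $S$ and (3.5) give $j^6a^{(i+1)}=o(E_i)$, uniformly in $i$. Lemma 3.2(i) bounds all gaps in block $i$ by $(1+Cj^{-4})E_i$. There are $j^3$ blocks. So for large $j$, all gaps from block $i$ to the end of the epoch are at most $1.1E_i$, and $j^6a^{(l)}\le E_i/2$ for $l>i$.

*Claim.* If $E:=E_i>2\tau$ and $i+2j\le j^3$, then $E_l\le E/2$ for some $l\in(i,i+2j]$.

Suppose not. Then $E/2<\Delta_l\le1.1E$ for all these $l$. Consider a block $l\in(i,i+2j)$. In it $\Delta>\tau$, $\Delta'\ge\Delta/2.2$ and $j^2a=o(\Delta)$. Lemma 3.2(ii) therefore forces $aT\le8D^2/\Delta$, and so $aT\tau^{2\gamma-1}\le C$. By (3.5), $a\ne a^+$. If $e\le e_{\rm pre}$, we already have a contradiction with (3.6). This settles version P.

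Otherwise put $H=\Delta^2/D^2\ge c\tau^{2\gamma}$, so that $TH\ge cj^9$. In version V, Lemmas 3.1 and 3.2(iii) together with (3.6) give

$$S\ge aTH/10-Cj^2a-2j^3N^{-b/2}\ge aTH/20.$$

In version G, we have $D\sqrt{j/T}=\Delta\sqrt{j/(TH)}=o(\Delta)$. So Lemma 3.2(v) gives $DR/(aT)\ge\Delta/4$, that is, $S\ge aTH/16$.

In both versions $S/j^8\ge2a$. Thus $a^{(l+1)}\ge\min\{a^+,2a^{(l)}\}$ for all these blocks. Since $a^+/a^-\le2^j$, one of them has step size $a^+$. This contradiction proves the claim.

Since $E_1\le C$ and $\tau\ge1/N$, at most $2j$ halvings bring $E_i$ to $2\tau$ or less. They take at most $4j^2$ blocks, so the epoch ends with a gap of at most $2.2\tau$. From one epoch to the next, $\tau$ falls by at most a factor of two. Hence every sufficiently late epoch starts with $E_1\le4.4\tau$, and all its gaps are at most $5\tau$. □

Without convexity, version V attains the usual rate of [5] for stationarity up to logarithms, even when $\alpha=1$.

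**Theorem 3.2.** *Let $f$ be bounded below with a Lipschitz gradient, and assume A2 and A3. Then version V with $b=1$ satisfies $\min_{i\le k}\|g(x_i)\|^2=O(k^{-1/2}\log^5k)$ a.s.*

*Proof.* The descent inequality and [23] show that $f(x_k)$ is a.s. bounded. Write $g_i=g(y_i)$. By A2, the exponential supermartingale inequality and the Borel–Cantelli lemma, all late blocks satisfy $\|\varepsilon_i\|^2\le Cj$ and $\sum g_i^T\varepsilon_i\ge-\frac14\sum\|g_i\|^2-Cj$. The descent inequality then gives

$$f(y)-f(y')\ge\frac a2\sum_{i<T}\|g_i\|^2-Cja-Cja^2T.$$

Suppose that $\|g(x_k)\|^2\ge H:=j^5N^{-1/2}$ throughout a late epoch. Since $aT\ge j$ and $ja\le N^{-1/2}$, Lemma 3.1 gives

$$f(y)-f(y')\ge S\ge aTH/4\ge2j^8a.$$

So the step size doubles until it equals $a^+$. A block with this step size lowers $f$ by at least $cj$, which is impossible for large $j$. □

## 4. Lower Bounds

In Subsections 4.1 and 4.2 we fix $2<\kappa<\infty$, $1/2<\alpha\le1$ and $0<b<2\alpha$.

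### 4.1. Test Problems and Their Perturbations

We work on the line with $x_0=1$, and all noise variables are independent. The $\xi_i$ are standard normal. The $\varepsilon_k$ have a common density $p$, which is either standard normal or equal to $\cos^2(\pi t/2)$ on $[-1,1]$.

For either choice, a sum $W=\sum c_i\varepsilon_i$ with $0<V=\sum c_i^2<\infty$ satisfies $P(|W|>t\sqrt V)\le2\exp(-t^2/2)$. If the sum is finite, its density is at most $C/\sqrt V$. Indeed, this density is log-concave, and a log-concave density with variance one is bounded by one, [17].

A *test function* is a function $f$ with minimum zero and the following two properties:

- its derivative $g$ is continuous and has finitely many linear pieces, with slopes in $[0,1]$;
- $g(x)=\mu(x-x^*)$ for $|x-x^*|\le\delta_0$, for some $\mu,\delta_0>0$ and some $|x^*|<1/2$.

Test functions define problems in $\mathcal P_2$. When working with one of them we translate the line so that $x^*=0$. Then $x_0\neq0$.

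Let $0<r<1$, $\nu=r^{\kappa-2}$ and $|u|\le r/2$, and let $\Pi$ be the projection on $[-r,r]$. We insert a nearly flat piece with minimizer $u$ by setting

$$f^u(x)=f(x-\Pi x)+\frac\nu2(\Pi x-u)^2+\nu(\Pi x-u)(x-\Pi x). \tag{4.1}$$

Its derivative is $g^u(x)=g(x-\Pi x)+\nu(\Pi x-u)$, so $\|g^u-g\|_\infty\le3r$. For small $r$, $f^u$ is again a test function.

Given sequences $a=(a_k)$ and $\varepsilon=(\varepsilon_k)$, let $x_k$ and $x_k^u$ be the iterates (1.2) for $f$ and $f^u$. Put

$$\Phi_{s,k}=\prod_{s\le i<k}(1-\mu a_i),\qquad W_{s,k}=\sum_{s\le i<k}\Phi_{i+1,k}\,a_i\varepsilon_i,\qquad\omega_k=\sup_{k\le s\le l}\Big|\sum_{s\le i<l}a_i\varepsilon_i\Big|.$$

Call $(a,\varepsilon)$ *regular* if $f(x_k)\prec k^{-\alpha}$ and there is $s_0$ such that $a_k\le1/2$ for $k\ge s_0$ and

$$\sum_{i<k}a_i\prec k^{1-\alpha},\qquad\omega_k\prec k^{1/2-\alpha},\qquad\Phi_{s_0,k}+\max_{s_0\le s\le k}|W_{s,k}|\prec k^{-\alpha/2}. \tag{4.2}$$

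The first lemma shows that fast convergence forces these bounds, however erratic the steps are.

**Lemma 4.1.** *For every deterministic sequence $a_k\ge0$, the pair $(a,\varepsilon)$ is a.s. regular on the event $\{f(x_k)\prec k^{-\alpha}\}$.*

*Proof.* We may assume that the event has positive probability. On it, $|x_k|\prec k^{-\alpha/2}$. Since $P(|x_{k+1}|\le t)\le Ct/a_k$, it follows that $a_k\to0$. Infinitely many $a_k$ are positive. Otherwise $x_k$ would eventually equal either $x_0$ or a fixed variable with a density, and would a.s. not tend to zero.

Choose $s_0$ so that $a_k\le1/2$ for $k\ge s_0$ and so that, with positive probability, $|x_k|\prec k^{-\alpha/2}$ and $|x_k|\le\delta_0$ for all $k\ge s_0$. On this smaller event,

$$x_k=\Phi_{s_0,k}x_{s_0}-W_{s_0,k}.$$

Let $V_k=\sum_{s_0\le i<k}\Phi_{i+1,k}^2a_i^2$. The variable $W_{s_0,k}$ is independent of $x_{s_0}$. So the right-hand side above is at most $k^{\delta-\alpha/2}$ in absolute value with probability at most $Ck^{\delta-\alpha/2}/\sqrt{V_k}$. This probability has a positive lower limit for every $\delta>0$. Hence $V_k\prec k^{-\alpha}$.

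Fix $s\ge s_0$ with $a_s>0$. Then $V_k\ge a_s^2\Phi_{s_0,k}^2$ for $k>s$, so $\Phi_{s_0,k}\prec k^{-\alpha/2}$. The squared coefficients of each $W_{s,k}$ with $s\ge s_0$ sum to at most $V_k$. The tail bound and the Borel–Cantelli lemma give the third part of (4.2).

Next, $V_{k+1}=(1-\mu a_k)^2V_k+a_k^2\ge V_k-2a_kV_k+a_k^2$. Let $A_N$ and $Q_N$ be the sums of $a_k$ and of $a_k^2$ over $N\le k<2N$. Summation gives $Q_N\prec N^{-\alpha}(1+A_N)$. Since $A_N^2\le NQ_N$ and $\alpha\le1$, we obtain

$$A_N\prec N^{1-\alpha},\qquad Q_N\prec N^{1-2\alpha}.$$

Summing over dyadic $N$ gives the first part of (4.2), and also $\sum_{i\ge k}a_i^2\prec k^{1-2\alpha}$. Thus $\sum a_i\varepsilon_i$ converges a.s. By the tail bound, $|\sum_{i\ge k}a_i\varepsilon_i|\prec k^{1/2-\alpha}$ a.s., which gives the second part. □

The next lemma is deterministic. It says that regular steps do not find the new minimizer, and that the function values along the way hardly reveal the perturbation.

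**Lemma 4.2.** *Let $(a,\varepsilon)$ be regular, and let $r=K^{-\rho}$ with $\kappa\rho>e_{\rm pre}$. As $K\to\infty$, the following hold uniformly in $|u|,|v|\le r/2$.*

(i) $|x_K^u-x_K^v|=o(r)$.

(ii) *If also $\kappa\rho>e_{\rm val}$, and numbers $m_k\ge0$ satisfy $\sum_{i\le k}m_i\le(k+1)^b$ for all $k$, then*

$$\min_{c\in\mathbb R}\sum_{k<K}m_k\big(f^u(x_k^u)-f(x_k)-c\big)^2\to0.$$

*Proof.* Put $\Psi_k(x)=x-a_kg^u(x)$. This map has Lipschitz constant at most $\max\{1,a_k\}$, and it is nondecreasing for $k\ge s_0$. Since $|g^u-g^v|\le\nu r$, we have $|x_K^u-x_K^v|\le C\nu r\sum_{k<K}a_k$. The condition $\kappa\rho>e_{\rm pre}$ means $\rho(\kappa-2)>1-\alpha$, so (i) follows from (4.2).

For (ii), put $w_k=x_k^u-\Pi x_k^u$ and $\eta=2\nu r$. For each fixed $k$, both $x_k^u$ and $w_k$ tend to $x_k$, uniformly in $u$.

*Excursions from the flat piece.* Choose $s_1\ge s_0$ with $|x_{s_1}|<\delta_0/2$ and $\max_{s_0\le s\le k}|W_{s,k}|\le\delta_0/2$ for all $k\ge s_1$. For large $K$ we have $|w_{s_1}|\le\delta_0/2$.

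On $[r,r+\delta_0]$ we have $g^u(x)\ge\mu(x-r)$. By monotonicity, for $k\ge s_1$ and all $x\le r+\delta_0$,

$$\Psi_k(x)-r\le(1-\mu a_k)(x-r)_+.$$

Hence $q_k=(x_k^u-r)_+$ satisfies $q_{k+1}\le((1-\mu a_k)q_k-a_k\varepsilon_k)_+$ as long as $q_k\le\delta_0$. Iterating this inequality and its mirror image at $-r$, we obtain by induction

$$|w_k|\le\frac{\delta_0}2\Phi_{s_1,k}+\max_{s_1\le s\le k}|W_{s,k}|\le\delta_0,\qquad k\ge s_1.$$

Thus $|w_k|\prec k^{-\alpha/2}$, with a bound independent of $u$ and of large $K$. Since $0\le f(x)\le x^2/2$ and $b<2\alpha$, dominated convergence gives

$$\sum_km_k\big(f(w_k)-f(x_k)\big)^2\to0. \tag{4.3}$$

*Motion inside the flat piece.* We claim that, for $s_1\le k\le K$,

$$|\Pi x_K^u-\Pi x_k^u|\le\eta\sum_{i<K}a_i+\omega_k. \tag{4.4}$$

Put $z=\Pi x_k^u$. By symmetry it is enough to bound $\Pi x_K^u-z$ from above, and we may assume $z<r$. Then $x_k^u\le z$. For $i\ge k$ the map $\Psi_i$ is nondecreasing and $1$-Lipschitz, and $\Psi_i(z)\le z+\eta a_i$. So $q_i'=(x_i^u-z)_+$ satisfies

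$$q_k'=0,\qquad q_{i+1}'\le(q_i'+\eta a_i-a_i\varepsilon_i)_+.$$

Iteration proves (4.4).

*Conclusion.* Take $c=\frac\nu2(\Pi x_K^u-u)^2$. By (4.1),

$$|f^u(x_k^u)-f(w_k)-c|\le\eta\big(|\Pi x_k^u-\Pi x_K^u|+|w_k|\big).$$

For each of the finitely many $k<s_1$ this tends to zero. For the other $k$ we use (4.2), (4.4) and $k^{-\alpha}\le k^{1-2\alpha}$ to get

$$\sum_{s_1\le k<K}m_k\big(f^u(x_k^u)-f(w_k)-c\big)^2\prec\eta^4K^{b+2-2\alpha}+\eta^2K^{\max\{0,\,b+1-2\alpha\}}.$$

Here $\eta^2=4K^{-2\rho(\kappa-1)}$. The conditions $\kappa\rho>e_{\rm val}$ and $b<2\alpha$ give

$$2\rho(\kappa-1)>1-\alpha+b/2>\max\{0,b+1-2\alpha\}.$$

So both terms decay polynomially. Together with (4.3), this proves (ii). □

### 4.2. Adaptive Rules on the Test Problems

Lemma 4.1 needs steps that are independent of $\varepsilon$, and Lemma 4.2 uses the same steps on different objectives. A change of measure will supply both properties.

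Call a value-driven rule *pure* if it ignores gradient norms and uses the observed values $Y_1,Y_2,\dots$ only through their differences. These differences carry the same information as the recursive residuals, [2],

$$Z_i=\sqrt{\frac{i-1}i}\Big(Y_i-\frac1{i-1}\sum_{l<i}Y_l\Big),\qquad i\ge2.$$

This linear transformation maps independent standard normal variables to independent standard normal variables. It also satisfies the identity

$$\sum_{i=2}^IZ_i^2=\min_c\sum_{i=1}^I(Y_i-c)^2. \tag{4.5}$$

For a pure rule, the steps and the evaluation times are functions of $(U,Z)$. So on the space of triples $(U,\varepsilon,Z)$, every objective $h$ has a trajectory, given by (1.2) with these steps. Let $d_i^h$ be the $i$th recursive residual of the exact values of $h$ along this trajectory at the evaluation times. Put $d_i^h=0$ if the $i$th evaluation is never made. Then $d_i^h$ is a function of $(U,\varepsilon,Z_2,\dots,Z_{i-1})$. We call any sequence with this property a *drift*.

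The *law with drift $d$* is the law under which the variables $Z_i-d_i$ are i.i.d. standard normal and independent of $(U,\varepsilon)$. A run of the rule on $h$ has the law $P_h$ with drift $d^h$. Let $P_0$ be the law with zero drift. The following facts are classical, see [25, Chapter VII], and we include the short proof.

**Lemma 4.3.** *Let $P'$ and $P''$ have drifts $d'$ and $d''$, and put $J=\sum_i(d_i'-d_i'')^2$. If $P'(J<\infty)=1$, then $P'\ll P''$. For every $t>0$, their total variation distance is at most $P'(J>t)+\sqrt t/2$.*

*Proof.* Let $Q$ have drift $d_i'$ as long as $\sum_{l\le i}(d_l'-d_l'')^2\le t$, and drift $d_i''$ afterwards. Then $Q$ and $P'$ agree on $\{J\le t\}$. The Kullback–Leibler divergence of $Q$ from $P''$ is at most $t/2$. In particular $Q\ll P''$, and letting $t\to\infty$ proves the first statement. Pinsker's inequality proves the second. □

For the other types of rules, $P_h$ also denotes probability for a run on $h$.

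**Lemma 4.4.** *Let a rule have exponent $\alpha$ on a test function $f$, and suppose that one of the following holds:*

- *the rule is predetermined and $e>\kappa\rho>e_{\rm pre}$;*
- *the rule is pure with budget $b$ and $e>\kappa\rho>e_{\rm val}$;*
- *the rule is gradient-driven, $p$ is normal and $e>\kappa\rho>e_{\rm grad}$.*

*Let $\delta>0$. For every sufficiently large $K$, with $r=K^{-\rho}$, there is $u\in[-r/2,r/2]$ such that a run on $f^u$ satisfies $f^u(x_K)>K^{-e}$ with probability greater than $1-\delta$.*

*Proof.* Fix an integer $M>2/\delta$ and put $u_l=r(l/M-1/2)$ for $1\le l\le M$. Let $B_l$ be the event $|x_K^{u_l}-u_l|\le r/(3M)$. Outside $B_l$, for large $K$,

$$f^{u_l}(x_K^{u_l})\ge\frac{\nu r^2}{18M^2}=\frac{K^{-\kappa\rho}}{18M^2}>K^{-e}.$$

So it is enough to show that

$$\sum_{l=1}^MP_{f^{u_l}}(B_l)\le1+o(1). \tag{4.6}$$

*Predetermined rules.* The law of $(a,\varepsilon)$ does not depend on the objective. By Lemma 4.1, applied conditionally on $U$, the pair is a.s. regular. By Lemma 4.2(i), the probability that two of the $B_l$ occur tends to zero. This gives (4.6).

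*Pure rules.* Let $m_k$ be the number of evaluations at iteration $k$. By (4.5), the exponent $\alpha$ and $b<2\alpha$,

$$\sum_i(d_i^f)^2\le\sum_km_kf(x_k)^2<\infty\qquad P_f\text{-a.s.}$$

Hence $P_f\ll P_0$ by Lemma 4.3. Under $P_0$ the steps are independent of $\varepsilon$. By Lemma 4.1, the event that $f(x_k)\prec k^{-\alpha}$ while $(a,\varepsilon)$ is not regular is $P_0$-null. It is therefore $P_f$-null, and so $(a,\varepsilon)$ is regular $P_f$-a.s. As before, Lemma 4.2(i) gives $\sum_lP_f(B_l)\le1+o(1)$.

It remains to replace $P_f$ by $P_{f^{u_l}}$. Set both drifts to zero for evaluations made at iterations $k\ge K$. This changes no probability concerning the first $K$ iterations. By (4.5), the resulting quantity $J$ is exactly the minimum in Lemma 4.2(ii), so it tends to zero in $P_f$-probability. Lemma 4.3 gives $P_{f^{u_l}}(B_l)-P_f(B_l)\to0$, and (4.6) follows.

*Gradient-driven rules.* Here we compare the runs on the space of records $(U,G_0,\dots,G_{K-1})$. The point $x_K$ is the same function of the record for every objective, so the events $B_l$ are disjoint. The derivatives $g^{u_l}$ differ by constants of size at most $\nu r$. Hence the Kullback–Leibler divergence between any two of the $M$ laws is at most

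$$K\nu^2r^2/2=K^{1-2\rho(\kappa-1)}/2.$$

This tends to zero because $\kappa\rho>e_{\rm grad}$. Pinsker's inequality gives (4.6). □

### 4.3. The Exact Exponents

Repeated insertion produces a single objective on which the rule is slow infinitely often. Objectives with increasingly flat pieces are also used in [8], where the obstruction comes from heavy-tailed noise.

**Theorem 4.1.** *Let $2<\kappa\le\infty$, $1/2<\alpha\le1$ and $0<b<2\alpha$. Let a rule have exponent $\alpha$ on $\mathcal P_2$. Let $e>e_{\rm pre}$ if it is predetermined or norm-driven, $e>e_{\rm val}$ if it is value-driven with budget $b$, and $e>e_{\rm grad}$ if it is gradient-driven. Then there are a problem in $\mathcal P_\kappa$, with $n\le2$ and a $1$-Lipschitz gradient, and deterministic times $K_1<K_2<\cdots$ such that a.s.*

$$f(x_{K_i})-f^*>K_i^{-e}\quad\text{for all large }i.$$

*If the rule is predetermined, gradient-driven, or value-driven without use of norms, one can take $n=1$ and independent standard normal noises. In these cases it suffices to assume exponent $\alpha$ on strongly convex problems of that kind.*

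*Proof.* The exponents (2.1) are continuous at $\kappa=\infty$ and $\mathcal P_\kappa\subset\mathcal P_\infty$. So we may assume $\kappa<\infty$.

*Step 1: the rules of Lemma 4.4.* Start with $f_0(x)=x^2/2$ if $p$ is normal. Otherwise start with $f_0(0)=0$ and $f_0'(x)=\max\{-1,\min\{1,x\}\}$. Measure the distance between objectives $h$ and $\tilde h$ by $|h(0)-\tilde h(0)|+\|h'-\tilde h'\|_\infty$.

For fixed $K$, the probability $P_h(h(x_K)>K^{-e})$ is lower semicontinuous in $h$. To see this, consider the record of the first $K$ iterations, padded with independent normal variables in place of unused evaluations. The iterates are functions of the record alone. Given $U$, the density of the record is a finite product of shifted noise densities, and it is pointwise continuous in $h$. Fatou's lemma gives the assertion.

Let $\mathcal B_0$ be the closed ball of radius one around $f_0$. Suppose that a test function $f_{i-1}$ and a closed ball $\mathcal B_{i-1}$ around it have been chosen. Apply Lemma 4.4 to $f_{i-1}$ with $\delta=2^{-i}$ and a large $K_i$, exceeding all earlier times. This gives a test function $f_i$ in the interior of $\mathcal B_{i-1}$. By semicontinuity, there is a closed ball $\mathcal B_i\subset\mathcal B_{i-1}$ around $f_i$, of positive radius at most $2^{-i}$, on which

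$$P_h\big(h(x_{K_i})>K_i^{-e}\big)>1-2^{-i}. \tag{4.7}$$

The $f_i$ converge to a convex function $f_\infty$ with a $1$-Lipschitz derivative, and $f_\infty$ lies in every $\mathcal B_i$.

To verify A4, let $x_i^*$ be the minimizer of $f_i$. We maintain, for some $\beta_i>0$, the inequality

$$f_i''(x)\ge\min\Big\{1,\Big(\frac{|x-x_i^*|+\beta_i}4\Big)^{\kappa-2}\Big\}\quad\text{for almost all }x\text{ with }|x-x_i^*|\le1. \tag{4.8}$$

It holds for $f_0$. In the next insertion take $4r\le\beta_i$, put $\beta_{i+1}=2r$, and translate $x_i^*$ to zero. For $|x|<r$ the new second derivative is $r^{\kappa-2}$, and $|x-u|+2r\le4r$. For $|x|>r$ it is $f_i''(x-\Pi x)$, and $|x-\Pi x|\le|x-u|\le|x-\Pi x|+2r$. So (4.8) is preserved.

Integrating twice gives $f_i(x)\ge c_\kappa|x-x_i^*|^\kappa$ for $|x-x_i^*|\le1$, with $c_\kappa>0$ independent of $i$. Pass to a subsequence along which $x_i^*$ converges. Then $f_\infty$ has minimum zero and the same local growth bound, and convexity gives A4. Finally, (4.7) and the Borel–Cantelli lemma give the conclusion for $f_\infty$.

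*Step 2: rules that use the values themselves.* Let $\mathcal R$ be a value-driven rule that ignores norms. Define a pure rule $\mathcal R'$ which draws an independent standard normal variable $\zeta$ and passes $Y_i-Y_1+\zeta$ to $\mathcal R$. A run of $\mathcal R'$ on $h$ is a run of $\mathcal R$ on $h+c$, where $c=\zeta-Y_1$, or $c=\zeta$ if no evaluation is made.

Conditionally on $(U,\varepsilon,\xi)$, the variable $c$ has an everywhere positive density. Hence a property of the iterates holds a.s. for $\mathcal R'$ on $h$ if and only if it holds a.s. for $\mathcal R$ on $h+c$ for Lebesgue-almost every $c$. So $\mathcal R'$ has exponent $\alpha$ on the test functions in $\mathcal B_0$. Step 1 applies to $\mathcal R'$, and its conclusion holds for $\mathcal R$ on $f_\infty+c$ for almost every $c$.

With normal $p$ all the $f_i$ are strongly convex. This proves the last assertion of the theorem.

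*Step 3: rules that use norms.* Take the density $p$ supported on $[-1,1]$. Every $h\in\mathcal B_0$ then has $|h'|\le2$. Regard $h$ as a function of the first coordinate of $\mathbb R^2$, start at $(1,0)$, and let the noisy gradient be

$$G_k=\Big(\tilde G_k,\ \pm\sqrt{9-\tilde G_k^2}\Big),\qquad\tilde G_k=h'(x_{k,1})+\varepsilon_k,$$

with an independent fair sign. The noise is bounded and has conditional mean zero. So the new problem belongs to $\mathcal P_2$ or $\mathcal P_\kappa$ whenever the original one does.

Since $\|G_k\|=3$ always, the first coordinate follows a one-dimensional rule that ignores norms. This rule has exponent $\alpha$ on the test functions in $\mathcal B_0$, with any constant added. It is predetermined if the original rule is norm-driven. Steps 1 and 2 apply to it. □

Combining the upper and lower bounds gives the main result.

**Theorem 4.2.** *Let $2<\kappa\le\infty$, $1/2<\alpha\le1$, $\alpha\ge e_{\rm grad}$ and $0<b<2\alpha$. Among the rules that have exponent $\alpha$ on $\mathcal P_2$, the largest exponent on $\mathcal P_\kappa$ is*

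- *$e_{\rm pre}$ for predetermined rules and for norm-driven rules;*
- *$e_{\rm val}$ for value-driven rules with budget $b$;*
- *$e_{\rm grad}$ for gradient-driven rules.*

*Each is attained by a version of Algorithm 3.1, which does not depend on $\kappa$.*

*Proof.* The assumptions give $e_{\rm pre}\le e_{\rm val}\le e_{\rm grad}\le\alpha$. By Theorem 3.1, each version has exponent $\alpha$ on $\mathcal P_2$ and the stated exponent on $\mathcal P_\kappa$. Theorem 4.1 excludes every larger exponent. □

The condition $\alpha\ge e_{\rm grad}$ selects the range in which there is a trade-off, since the three exponents coincide at $\alpha=e_{\rm grad}$.

**Corollary 4.1.** (i) *For $\kappa=\infty$, $b=1$ and $1/2<\alpha\le1$, the three optimal exponents in Theorem 4.2 are*

$$1-\alpha,\qquad\frac{3-2\alpha}4,\qquad\frac12.$$

*The second is the midpoint of the other two.*

(ii) *Let $2<\kappa\le\infty$. A value-driven rule with budget $b$, exponent $1$ on $\mathcal P_2$ and exponent $e_{\rm grad}$ on $\mathcal P_\kappa$ exists if and only if $b\ge2$.*

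*Proof.* Part (i) is a substitution in (2.1). For (ii), when $\alpha=1$ and $b<2$ we have $e_{\rm val}=(b/2)e_{\rm grad}<e_{\rm grad}$. For $b\ge2$, apply Theorem 3.1. □

## 5. Conclusions

For convex problems under A1–A3, we have determined the a.s. exponents that SA can reach when its steps are controlled by noisy function values at the iterates. The results support the idea behind [14, 18]: such values improve on predetermined steps, and an order statistic extracts the whole gain in the exponent without knowledge of the noise level. They also show the limit of this idea. If the rate $1/k$ is to be kept under quadratic growth, one value per iteration yields half of the exponent that the gradient vectors yield.

Algorithm 3.1 was designed to settle the exponents. Its logarithmic factors are large, and we make no claim about its performance for moderate $k$. The lower bounds do not cover methods that evaluate $f$ at trial points, that are given $f^*$, or that require the fast rate only of an averaged output. The hard objective depends on the rule. It remains open to find the exact logarithmic factors and to treat general descent directions such as those in [7, 18].
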